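# Limits of Semidefinite Representability in the Simultaneous Convexification of Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous convex hull of all multilinear functions over a product of compact convex sets is generated by the extreme points of the factors. We ask when this hull has an exact semidefinite representation of any size. We prove that it has none if three of the factors are not polytopes. For two convex bodies of dimension at least 12 with $C^2$ boundaries, we prove that a representation exists only if one of the bodies is an ellipsoid. Together with a theorem of Hildebrand, this classifies the products of $m\ge2$ copies of such a body: the hull is representable if and only if $m=2$ and the body is an ellipsoid. The two-factor result follows from a criterion on support functions that also applies to nonsmooth sets. For an $\ell_p$-ball and an $\ell_{p'}$-ball of dimensions at least 180, with $1<p,p'<\infty$, we show that the hull is representable exactly when $p=p'=2$.

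## 1 Introduction

Relaxations of nonconvex programs become stronger when terms that share variables are convexified together. For multilinear terms, the strongest such relaxation is as follows. Given nonempty compact convex sets $K_i\subseteq\mathbb R^{a_i}$, define

$$K_1\otimes\cdots\otimes K_m=\operatorname{conv}\{(1,v_1)\otimes\cdots\otimes(1,v_m)\mid v_i\in K_i\}.$$

We call a function *multilinear* if it is affine in each $v_i$. The simultaneous hull of any collection of multilinear functions is a linear image of this set. For two factors, it is the convex hull of the points $(v,v',vv'^T)$.

Tawarmalani [19, Corollary 2.7] showed that only the extreme points of the factors are needed to generate the hull, extending work on boxes and polytopes [15, 18]; see [20] for a recent extension. Disjunctive programming then produces a formulation when at most one factor has infinitely many extreme points and that factor has a formulation of its own. The reduction leaves open whether the hull can be formulated when several factors are curved. The individual factors need not be an obstacle, since semialgebraic bodies with nonsingular, positively curved boundaries are semidefinite representable [10].

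The known answers concern special factors. Hildebrand [11] found a semidefinite representation for two ellipsoids. Fawzi [8] proved that the set of separable bipartite quantum states has none beyond dimension $3\times2$; see [9] for approximate formulations. His proof builds on Scheiderer's method [17] for showing that a convex semialgebraic set is not representable. Negative results for copositive cones appear in [5, 13]. For general factors, [1] shows that products of valid inequalities describe $K\otimes L$ only if a factor is a simplex. That result concerns one relaxation and does not restrict other extended formulations.

This paper gives obstructions that apply to general factors and to semidefinite formulations of every size. For example, let $K=\{v\in\mathbb R^{12}\mid\sum_i v_i^4\le1\}$. A few second-order cone constraints describe $K$, but we will see that no semidefinite program describes $K\otimes K$. In particular, no fixed semidefinite relaxation solves all bilinear programs over $K\times K$. The same holds for every convex body of dimension at least 12 with a $C^2$ boundary, unless it is an ellipsoid. By duality, our results also apply to the cone of multilinear functions that are nonnegative on the product. For two factors, this cone describes the robust counterpart of a conic constraint with affinely uncertain data.

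In Section 2, we adapt Scheiderer's method to support functions and prove that three non-polyhedral factors always preclude a representation. That argument cannot handle two smooth factors, because magnifying their boundaries produces a pair of ellipsoids. In Section 3, we therefore study the deviations from these ellipsoids. We show that, in high dimension, the third-order deviations of any two non-quadric factors can be made to cancel. What remains can be arranged to be a positive quartic that is not a sum of squares. This yields our main result, Theorem 3.6, which we apply to smooth bodies and norm balls. We do not classify all pairs in which exactly one factor is an ellipsoid, and we do not claim that the dimension thresholds are optimal.

## 2 Simultaneous Hulls and Sums of Squares

### 2.1 Theoretical Framework

A set is *semidefinite representable* (SDR) if it is a linear image of the intersection of a positive semidefinite cone with an affine subspace. Arbitrary real data are allowed. Deleting factors from $K_1\otimes\cdots\otimes K_m$ is a coordinate projection, so it preserves representability. Adding a polytope as a factor does too, because the convex hull of finitely many compact SDR sets is SDR [10].

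We denote the Euclidean norm by $|\cdot|$ and the support function of $K$ by $h_K(\nu)=\max_{v\in K}\langle\nu,v\rangle$. Where $h_K$ is differentiable, $\nabla h_K(\nu)$ is the unique maximizer. We use three standard facts [4]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is analytic on a dense open semialgebraic subset.
- A semialgebraic function of $\epsilon>0$ has a convergent Puiseux expansion at $0$.

We also use that the sums of squares from a finite-dimensional space of functions form a closed cone. Indeed, evaluation at finitely many suitable points bounds the Gram matrices of a convergent sequence.

**Definition 2.1.** *Let $K\subseteq\mathbb R^a$ be compact and convex, let $h_K$ be analytic near $\nu$, and let $c$ be a cubic form on $\mathbb R^n$. Put $\chi(x)=c(x)/|x|^2$ and $\chi(0)=0$. An $n$-chart of $K$ at $\nu$ with cubic $c$ consists of affine maps $x:\mathbb R^a\to\mathbb R^n$ and $s:\mathbb R^a\to\mathbb R$, and a map $\sigma=\nabla h_K\circ\gamma$, where $\gamma$ is analytic near $0\in\mathbb R^n$ and $\gamma(0)=\nu$, such that:*

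1. *$x(\sigma(w))=w$ and $s(\sigma(w))=|w|^2+c(w)+O(|w|^4)$;*
2. *for some constant $C\ge0$, the inequalities $s\ge0$ and $s-|x|^2\ge s\chi(x)-Cs^2$ hold on all of $K$.*

**Lemma 2.2.** *Let $h=h_K$ be analytic near $\nu$, and let $E:\mathbb R^n\to\mathbb R^a$ be linear with $D^2h(\nu)[Ew,Ew]=|w|^2/2$. Put $c_E(w)=-\frac43D^3h(\nu)[Ew,Ew,Ew]$. For every $\lambda\ne0$ and every linear form $\ell$, the set $K$ has an $n$-chart at $\nu$ with cubic $\lambda c_E+|w|^2\ell$.*

*Proof.* First, let $\lambda=1$ and $\ell=0$. Put $v_0=\nabla h(\nu)$, $s(v)=\langle\nu,v_0-v\rangle$, $x(v)=E^T(v-v_0)$, and

$$g(u)=h(\nu+Eu)-\langle\nu+Eu,v_0\rangle=\tfrac14|u|^2-\tfrac18c_E(u)+O(|u|^4).$$

Every $v\in K$ satisfies $s(v)\ge\langle u,x(v)\rangle-g(u)$. Equality holds at $v=\nabla h(\nu+Eu)$, where $x(v)=\nabla g(u)$. Let $u(w)=2w+O(|w|^2)$ be the local analytic inverse of $\nabla g$, and define $\sigma(w)=\nabla h(\nu+Eu(w))$. Then $x(\sigma(w))=w$ and

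$$\phi(w):=s(\sigma(w))=\langle u(w),w\rangle-g(u(w))=|w|^2+c_E(w)+O(|w|^4).$$

This is the first condition.

For $v\in K$ near $v_0$, we have $s\ge\phi(x)\ge|x|^2/2$ and $\chi(x)\le1$. Therefore,

$$s(1-\chi(x))-|x|^2\ge\phi(x)(1-\chi(x))-|x|^2\ge-O(|x|^4)\ge-Cs^2.$$

On the rest of $K$, the function $s$ is bounded away from zero, so the second condition holds after increasing $C$.

Replacing $Eu$ by $Eu+\ell(u)\nu$ replaces $g(u)$ by $(1+\ell(u))\,g\big(u/(1+\ell(u))\big)$, and so adds $2|w|^2\ell(w)$ to the cubic. Replacing $(x,s,\sigma(w))$ by $(x/\lambda,s/\lambda^2,\sigma(\lambda w))$ multiplies the cubic by $\lambda$. These two operations give the general statement. □

We magnify charts using homogeneous coordinates. For $\xi=(t,x,s)\in\mathbb R\times\mathbb R^n\times\mathbb R$, let

$$J(\xi)=ts-|x|^2,\qquad \tau(\xi)=\tfrac12(t+s),\qquad\psi(\xi)=s\chi(x).$$

We use the same symbol for a quadratic form and its symmetric bilinear form. The form $-J$ is positive definite on $\{\tau=0\}$, so $\mathbb B=\{\tau=1,\ J\ge0\}$ is a Euclidean ball. With $\iota(y)=(1,y,|y|^2)$, its boundary $\partial\mathbb B$ consists of the points $\iota(y)/\tau(\iota(y))$ and their limit $(0,0,2)$.

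Given a chart, define $\xi_\epsilon(v)=(1,x(v)/\epsilon,s(v)/\epsilon^2)$ for $\epsilon>0$. Definition 2.1 gives

$$\xi_\epsilon(\sigma(\epsilon y))=\big(1,\ y,\ |y|^2+\epsilon c(y)+\epsilon^2q(y)+O(\epsilon^3)\big),\tag{1}$$

where $q$ is a quartic form. It also shows that every positive multiple $\xi=(t,x,s)$ of $\xi_\epsilon(v)$, with $v\in K$, satisfies

$$t,s\ge0,\qquad J(\xi)\ge\epsilon\psi(\xi)-C\epsilon^2s^2.\tag{2}$$

Since $\chi(x)=O(|x|)$, the multiples with $\tau=1$ stay bounded as $\epsilon\to0$, and all their limit points lie in $\mathbb B$.

The next result is a version of Scheiderer's obstruction [17]. We include a proof, since we need to magnify different directions at different rates.

**Proposition 2.3.** *Suppose $K_1\otimes\cdots\otimes K_m$ is SDR. Then each $K_i$ is semialgebraic, and there is a dense open set $\mathcal G\subseteq\prod_i\mathbb R^{a_i}$ with the following property. Take $(\nu_1,\dots,\nu_m)\in\mathcal G$ and charts of $K_i$ at $\nu_i$ with maps $\sigma_i$. Let $w_i(\epsilon,y)$ be polynomial maps that vanish at $\epsilon=0$. Let $f_\epsilon$ be a multilinear function whose coefficients are Laurent polynomials in $\epsilon$, and which is nonnegative on $\prod_iK_i$ for all small $\epsilon>0$. If*

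$$f_\epsilon\big(\sigma_1(w_1(\epsilon,y)),\dots,\sigma_m(w_m(\epsilon,y))\big)\tag{3}$$

*has a finite limit $P(y)$ for every $y$ as $\epsilon\downarrow0$, then $P$ is a sum of squares of polynomials.*

*Proof.* Each $K_i$ is a projection of an SDR set and is therefore semialgebraic. Write the hull as $\pi(\{Y\in\mathcal L\mid Y\succeq0\})$, with $\mathcal L$ affine. After passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix.

First, select semialgebraically a feasible matrix $Y(v_1,\dots,v_m)$ that projects to $\bigotimes_i(1,v_i)$, and put $W=Y^{1/2}$. Let $\mathcal G$ be a dense open set on which the functions $h_{K_i}(\nu_i)$ and the semialgebraic map $W(\nabla h_{K_1}(\nu_1),\dots,\nabla h_{K_m}(\nu_m))$ are analytic.

Second, regard $f_\epsilon$ as a linear functional that is nonnegative on the hull. Strong duality gives $Z(\epsilon)\succeq0$ and $\beta(\epsilon)\ge0$ with $f_\epsilon(\pi(Y))=\langle Z(\epsilon),Y\rangle+\beta(\epsilon)$ on $\mathcal L$. We select them semialgebraically. On $\prod_iK_i$,

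$$f_\epsilon=\|Z(\epsilon)^{1/2}W\|_F^2+\beta(\epsilon).$$

Finally, substitute the points in (3). The entries of $W$ become power series in $\epsilon$ whose coefficients are polynomials in $y$. Thus (3) is a finite sum of squares of Puiseux series with polynomial coefficients. For each fixed $y$, these series converge for small $\epsilon$. If they are all zero, then $P=0$. Otherwise, let $\mu$ be the smallest exponent that occurs, and let $p_j(y)$ be the coefficients of $\epsilon^\mu$. Then (3) equals $\epsilon^{2\mu}(\sum_jp_j(y)^2+o(1))$. Since the limit is finite, $\mu\ge0$. Hence $P$ is either $\sum_jp_j^2$ or zero. □

The set $\mathcal G$ is fixed before the charts are chosen. We may therefore use very special charts, as long as they exist at every direction in some open set.

### 2.2 Products with Three Non-Polyhedral Factors

**Theorem 2.4.** *If at least three of the compact convex sets $K_1,\dots,K_m$ are not polytopes, then $K_1\otimes\cdots\otimes K_m$ is not SDR.*

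*Proof.* We may assume that $m=3$ and that no factor is a polytope. Suppose the hull is SDR. Each $h_{K_i}$ is then analytic on a dense open set with finitely many components. Its Hessian cannot vanish throughout this set. Otherwise, $\nabla h_{K_i}$ would take finitely many values there, and $K_i$ would be their convex hull. By Lemma 2.2, we can thus choose 1-charts of the three factors at a point of $\mathcal G$.

The Choi–Lam polynomial $1+y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2-4y_1y_2y_3$ is nonnegative and is not a sum of squares [6]. Add $\delta\prod_i(1+y_i^2)$ to it, with $\delta>0$ so small that the result $P$ is still not a sum of squares. Since $P$ has degree at most two in each variable, there is a trilinear form $F$ with

$$P(y)=F(\iota(y_1),\iota(y_2),\iota(y_3)).$$

We have $F\ge8\delta$ on $(\partial\mathbb B)^3$, and hence on $\mathbb B^3$. By (2), the multilinear function $f_\epsilon=F(\xi^1_\epsilon(v_1),\xi^2_\epsilon(v_2),\xi^3_\epsilon(v_3))$ is positive on $K_1\times K_2\times K_3$ for all small $\epsilon$. By (1), its value at $v_i=\sigma_i(\epsilon y_i)$ tends to $P(y)$. This contradicts Proposition 2.3. □

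**Corollary 2.5.** *A compact convex set $K$ is a polytope if and only if $K\otimes L$ is SDR for every compact SDR set $L$.*

*Proof.* We have seen that polytopes have this property. For the converse, let $D$ be a disc and take $L=D\otimes D$, which is SDR by [11]. The set $K\otimes L$ is linearly isomorphic to $K\otimes D\otimes D$, so Theorem 2.4 applies. □

**Remark 2.6.** *Two non-polyhedral factors already exclude second-order cone representations. Choose infinitely many exposed points $v_i\in K$ and $v_i'\in L$, exposed by nonnegative affine functions $\ell_i$ and $\ell_i'$. The product $\ell_i(v)\ell'_j(v')$ vanishes at $(v_k,v'_k)$ exactly when $k\in\{i,j\}$. Arbitrarily large zero patterns of this kind cannot occur among the valid inequalities of a second-order cone representable set [2, 7, 16]. By disjunctive programming [3], the hull therefore has such a representation exactly when every factor has one and at most one factor is not a polytope.*

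## 3 Ellipsoids vs. Other Curved Factors

It remains to consider two factors that are not polytopes. A *quadric* is the zero set of a nonzero polynomial of degree at most two.

**Definition 3.1.** *The non-quadric rank $\operatorname{nq}(K)$ is the largest rank of $D^2h_K(\nu)$ over the directions $\nu$ near which $h_K$ is analytic and its graph is not contained in a quadric. It is zero if there is no such direction.*

The rank of $D^2h_K$ counts the independent directions in which the maximizer of a linear function moves when the function is perturbed. Polytopes, ellipsoids, and convex hulls of finitely many ellipsoids have non-quadric rank zero.

### 3.1 Cubic Forms of Support Functions

The first lemma is a form of the classical theorem of Maschke, Pick, and Berwald; see [14] for the case of degenerate Hessians. We give a direct proof of the version we use.

**Lemma 3.2.** *Let $h$ be analytic on an open ball, with Hessian $A$ of rank at least three everywhere. The graph of $h$ lies in a quadric if and only if, at every point, the cubic form $D^3h[u,u,u]$ is divisible by $A(u,u)$.*

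*Proof.* Let $\ell$ be affine, let $\kappa$ be a constant, and put $\rho=\ell-\kappa h$. Then

$$D^3\big(\ell h-\tfrac\kappa2h^2\big)[u,u,u]=\rho\,D^3h[u,u,u]+3D\rho[u]\,A(u,u).\tag{4}$$

If the graph lies in a quadric, the left side vanishes for some $(\ell,\kappa)\ne(0,0)$. Since $h$ is not affine, $\rho\not\equiv0$. Divisibility follows on a dense set, and then everywhere by continuity.

Conversely, let $D^3h[u,u,u]=3\alpha(u)A(u,u)$. The linear form $\alpha$ depends analytically on the point. Put $B(u,w)=(D_w\alpha)(u)-\alpha(u)\alpha(w)$. Differentiation gives

$$D^4h[u,u,u,w]=3B(u,w)A(u,u)+6\alpha(u)\alpha(w)A(u,u)+6\alpha(u)^2A(u,w).$$

The left side is the polarization of a quartic form in $u$, and so is the sum of the last two terms. Hence $B(u,w)A(u,u)$ is the polarization of $B(u,u)A(u,u)$, which means that

$$\big(3B(u,w)-B(w,u)\big)A(u,u)=2B(u,u)A(u,w).$$

The form $A(u,u)$ is irreducible, so $B(u,u)=\lambda A(u,u)$ for a scalar $\lambda$. Substituting this back gives $B=\lambda A$.

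In particular, $D\alpha$ is symmetric, so $\alpha=-D\log\rho$ for a positive function $\rho$. Then $D^2\rho=-\kappa A$, where $\kappa=\lambda\rho$. Differentiating again shows that $D\kappa\otimes A$ is a symmetric tensor. Since $A$ has rank at least two, $D\kappa=0$. Thus $\kappa$ is constant, $\ell=\rho+\kappa h$ is affine, and $(\ell,\kappa)\neq(0,0)$. The right side of (4) vanishes, so $\ell h-\frac\kappa2h^2$ is a polynomial of degree at most two. □

We next show that, in high dimension, all cubic forms not divisible by $|w|^2$ have a three-dimensional restriction of the same type.

**Lemma 3.3.** *Let $c$ be a cubic form on $\mathbb R^n$, $n\ge11$, that is not divisible by $|w|^2$. There is a three-dimensional subspace with orthonormal coordinates $y$ on which $c=\lambda y_3^3+|y|^2\ell(y)$, where $\lambda\ne0$ and $\ell$ is linear.*

*Proof.* After subtracting a multiple of $|w|^2$ and scaling, we may assume that $c$ is harmonic and that its maximum on the unit sphere is $c(e)=1$. Write $c(\cdot,\cdot,\cdot)$ for the associated symmetric trilinear form. Optimality gives $c(e,e,u)=0$ for $u\perp e$.

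Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of $c(e,\cdot,\cdot)$ on $e^\perp$, with orthonormal eigenvectors $u_i$. Harmonicity gives $\sum_i\lambda_i=-1$. The average of $c$ at the two unit vectors $\frac12e\pm\frac{\sqrt3}2u_i$ is $(1+9\lambda_i)/8$. This average is at least $-1$, so $\lambda_i\ge-1$. It follows that $\lambda_4<1/3$, since otherwise

$$\sum_i\lambda_i\ge-3+\frac{n-4}3>-1.$$

For $i=1,2,3$, choose a unit vector $u\in\operatorname{span}(u_i,u_{8-i})$ with $c(e,u,u)=\lambda_4$. These three vectors and $u_4$ span a four-dimensional space on which $c(e,u,u)=\lambda_4|u|^2$.

Every real cubic form in four variables vanishes on a two-dimensional subspace. Indeed, a smooth cubic surface has 27 complex lines, so one of them is fixed by conjugation. The singular case follows by compactness of the Grassmannian. Choose such a plane in our four-dimensional space, with orthonormal coordinates $y_1,y_2$, and let $y_3$ be the coordinate along $e$. On their span,

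$$c=y_3^3+3\lambda_4y_3(y_1^2+y_2^2)=(1-3\lambda_4)y_3^3+3\lambda_4y_3|y|^2.\qquad\square$$

**Proposition 3.4.** *If $\operatorname{nq}(K)\ge11$, there is a nonempty open set of directions at each of which $K$ has a 3-chart with cubic $y_3^3$ and a 3-chart with cubic $-y_3^3$.*

*Proof.* By Lemma 3.2, there is a nonempty open set on which $h_K$ is analytic, $A=D^2h_K$ has rank at least 11, and $D^3h_K[u,u,u]$ is not divisible by $A(u,u)$. Fix a direction in this set. The form $A$ is positive definite on every complement of its kernel.

We claim that divisibility fails on some such complement. Let $u+iu'$ be a complex zero of $A$ outside the complexified kernel. Then $A(u,u)=A(u',u')>0$ and $A(u,u')=0$, so $u$ and $u'$ lie in a common complement. If divisibility held on all complements, the cubic would vanish at all these zeros. They are dense in the irreducible quadric $\{A=0\}$, so the cubic would be divisible by $A$. This proves the claim.

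Apply Lemma 3.3 on this complement, with inner product $2A$, and then apply Lemma 2.2. □

### 3.2 Two Non-Quadric Factors

For $b\in\mathbb R^3$ and $\chi(y)=y_3^3/|y|^2$, define the quartic form

$$\Delta_b(y)=|y|^4\,\partial_b\chi(y)=3b_3y_3^2|y|^2-2\langle b,y\rangle y_3^3.$$

The following construction uses the arithmetic–geometric mean argument behind Motzkin's polynomial [12].

**Lemma 3.5.** *There exist $b\ne0$, a quadratic form $Q$ on $\mathbb R^5$, and $\kappa>0$ such that $P(y)=\Delta_b(y)+Q(\iota(y))$ is an even polynomial, satisfies $P(y)\ge\kappa\,\tau(\iota(y))^2$ on $\mathbb R^3$, and is not a sum of squares.*

*Proof.* Let $\Gamma=3|y|^2-4y_3^2$ and

$$G=\tfrac9{16}|y|^4-\sqrt3\,y_1y_3^3+64(y_3-\sqrt3y_1)^2-12y_3(y_3-\sqrt3y_1)+1.$$

Parametrize the cone $\{\Gamma=0\}$ by $y=z(\cos\theta/\sqrt3,\ \sin\theta/\sqrt3,\ 1)$ with $z\in\mathbb R$, and put $k=1-\cos\theta$. On this cone,

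$$G=z^4k+64z^2k^2+1-12z^2k,$$

which is nonnegative by the arithmetic–geometric mean inequality.

First, we show that $G$ is not a sum of squares of quadratic polynomials on the cone. Such polynomials restrict to $z^2A_j(\theta)+zB_j(\theta)+c_j$, where $A_j$ is a trigonometric polynomial of degree at most two. Put $S=\sum_jc_jA_j$. Comparing the coefficients of $z^4$, $z^0$, and $z^2$ would give

$$\sum_jA_j^2=k,\qquad\sum_jc_j^2=1,\qquad 2S\le64k^2-12k.$$

By the Cauchy–Schwarz inequality, $S^2\le k\le2$. Both sides of the last displayed inequality therefore vanish at $\theta=0$, and comparing second derivatives gives $S''(0)\le-6$. However, Bernstein's inequality gives $|S''(0)|\le4\max|S|\le4\sqrt2<6$.

By closedness, $G+\delta(1+|y|^2)^2$ is not such a sum of squares either, for a small $\delta>0$. Its homogenization is positive at all nonzero points of $\mathbb R^4$ where $\Gamma=0$. Compactness of the unit sphere shows that, for large $N$,

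$$P=G+\delta(1+|y|^2)^2+N\Gamma^2$$

has a positive definite homogenization. This gives $\kappa$. The polynomial $P$ is even, and restriction to the cone shows that it is not a sum of squares.

Finally, $\Gamma^2=9|y|^4-8(3y_3^2|y|^2-2y_3^4)$. With $b=(\sqrt3/2,0,-8N)$, the difference $P-\Delta_b$ is therefore a quadratic form in $(1,y,|y|^2)$. □

**Theorem 3.6.** *Let $K$ and $L$ be compact convex sets with $\operatorname{nq}(K)\ge11$ and $\operatorname{nq}(L)\ge11$. Then $K\otimes L$ is not SDR.*

*Proof.* Suppose it is SDR. By Proposition 3.4, we can choose a point of $\mathcal G$ at which $K$ has a 3-chart with cubic $y_3^3$ and $L$ has a 3-chart with cubic $-y_3^3$. We write $\xi_\epsilon,\sigma,q$ for the data of the first chart and $\eta_\epsilon,\sigma',q'$ for those of the second. Throughout, $\chi(x)=x_3^3/|x|^2$ and $\psi(t,x,s)=s\chi(x)$. By (2), positive multiples $\xi$ of $\xi_\epsilon(v)$ and $\eta$ of $\eta_\epsilon(v')$ satisfy

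$$J(\xi)\ge\epsilon\psi(\xi)-C\epsilon^2s_\xi^2,\qquad J(\eta)\ge-\epsilon\psi(\eta)-C\epsilon^2s_\eta^2.\tag{5}$$

The function $\chi$ is Lipschitz. Let $\Lambda$ be a Lipschitz constant of $\psi$ on $\{\tau=1,\ J\ge-1\}$ for the norm $\sqrt{-J}$. Take $b,Q,\kappa,P$ from Lemma 3.5, and fix $M>0$ so large that

$$M\kappa>\Lambda^2/4+8C\quad\text{and}\quad MP+q+q'\text{ is not a sum of squares}.\tag{6}$$

The second requirement can be met because the cone of sums of squares is closed.

The linear maps

$$T_\mu(t,x,s)=\big(t+2\mu\langle b,x\rangle+\mu^2|b|^2s,\ \ x+\mu sb,\ \ s\big)$$

preserve $J$. Define a multilinear function on $K\times L$ by

$$f_\epsilon(v,v')=2J(\xi,\zeta)+M\epsilon^2Q(\xi,\zeta),\qquad\xi=\xi_\epsilon(v),\quad\zeta=T_{M\epsilon}\,\eta_\epsilon(v').$$

First, we show that $f_\epsilon\ge0$ on $K\times L$ for all small $\epsilon$. Otherwise, there is a sequence $\epsilon\to0$ with points at which $f_\epsilon<0$. Positive scaling of $\xi$ and $\eta$ does not change this sign. Since $T_{M\epsilon}$ tends to the identity and the normalized vectors $\eta$ are bounded, we may scale so that $\tau(\xi)=\tau(\zeta)=1$, where $\zeta=T_{M\epsilon}\eta$. With $d=\sqrt{-J(\xi-\zeta)}$, we then have

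$$0>J(\xi)+J(\eta)+d^2+M\epsilon^2Q(\xi,\zeta).\tag{7}$$

All limit points of $\xi$ and $\eta$ lie in $\mathbb B$. Hence, along a subsequence, (7) forces $\xi$, $\eta$, and $\zeta$ to converge to a common point $\omega\in\partial\mathbb B$.

We use (5), together with $\psi(\xi)\ge\psi(\zeta)-\Lambda d$ and $d^2-\Lambda\epsilon d\ge-\Lambda^2\epsilon^2/4$. Since $s_\omega\le2$, dividing (7) by $\epsilon^2$ yields

$$0>\frac{\psi(\zeta)-\psi(\eta)}\epsilon+MQ(\omega)-\frac{\Lambda^2}4-8C-o(1).\tag{8}$$

Write $\eta=(t,x,s)$. As $\chi$ is Lipschitz and is smooth away from zero,

$$\frac{\psi(\zeta)-\psi(\eta)}\epsilon=M\int_0^1s^2\,\partial_b\chi(x+rM\epsilon sb)\,dr,$$

where both sides are zero if $s=0$. We claim that the integrand is at least $\kappa-Q(\omega)-o(1)$, uniformly in $r$ wherever it is defined. The function $\partial_b\chi$ is bounded and homogeneous of degree zero. There are three cases.

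- If $\omega=\iota(y)/\tau(\iota(y))$ with $y\ne0$, the integrand tends to $\Delta_b(y)/\tau(\iota(y))^2$, and the claim follows from Lemma 3.5.
- If $\omega=(2,0,0)$, the integrand tends to zero, and $Q(\omega)=4P(0)\ge\kappa$.
- If $\omega=(0,0,2)$, let $y$ tend to infinity along a unit vector $e$ in Lemma 3.5. This gives $4\,\partial_b\chi(e)+Q(\omega)\ge\kappa$ for every $e$, and $s^2\to4$.

Thus (8) gives $M\kappa\le\Lambda^2/4+8C$, contrary to (6).

Second, we compute a limit of $f_\epsilon$. For $y\in\mathbb R^3$, let

$$V(y)=|y|^2b-2\langle b,y\rangle y,\qquad x=y+M\epsilon V(y),$$

and evaluate $f_\epsilon$ at $v=\sigma(\epsilon x)$ and $v'=\sigma'(\epsilon y)$, without rescaling. By (1),

$$\begin{aligned}
J(\xi)&=\epsilon y_3^3+\epsilon^2\big(3My_3^2V_3(y)+q(y)\big)+O(\epsilon^3),\\
J(\zeta)&=-\epsilon y_3^3+\epsilon^2q'(y)+O(\epsilon^3).
\end{aligned}$$

Moreover, $t_\zeta=1+2M\epsilon\langle b,y\rangle+O(\epsilon^2)$ and $x_\zeta/t_\zeta=x+O(\epsilon^2)$. Since $t_\xi=1$, we have the identity

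$$2J(\xi,\zeta)=t_\zeta J(\xi)+J(\zeta)/t_\zeta+t_\zeta\,|x-x_\zeta/t_\zeta|^2.$$

The terms of order $\epsilon$ cancel. The coefficient of $\epsilon^2$ is

$$M\big(3y_3^2V_3(y)+4\langle b,y\rangle y_3^3\big)+q(y)+q'(y)=M\Delta_b(y)+q(y)+q'(y).$$

Consequently, $\epsilon^{-2}f_\epsilon$ tends to $MP+q+q'$. By Proposition 2.3, this polynomial is a sum of squares, which contradicts (6). □

The geometry behind the proof is as follows. After magnification, both factors differ from a ball by terms of order $\epsilon$, and Lemma 3.3 lets us make these terms opposite. The map $T_{M\epsilon}$ slides one factor slightly along the sphere. The cancellation then leaves the derivative $\Delta_b$ of the common deviation, with a weight $M$ that is ours to choose. A large weight overwhelms all other features of the two sets, including their shape far from the charts.

### 3.3 Smooth Bodies and Norm Balls

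A *convex body* is a compact convex set with nonempty interior.

**Corollary 3.7.** *Let $K$ and $L$ be convex bodies of dimension at least 12 with $C^2$ boundaries. If $K\otimes L$ is SDR, then $K$ or $L$ is an ellipsoid. For $m\ge2$, the $m$-fold product $K\otimes\cdots\otimes K$ is SDR if and only if $m=2$ and $K$ is an ellipsoid.*

*Proof.* The second statement follows from the first, Theorem 2.4, and Hildebrand's theorem [11] that the hull for two ellipsoids is SDR. By Theorem 3.6, it remains to show that a semialgebraic body $K\subseteq\mathbb R^a$, $a\ge12$, with a $C^2$ boundary and $\operatorname{nq}(K)<a-1$ is an ellipsoid.

First, consider an analytic piece of $\partial K$ with positive Gaussian curvature. At its normals, $h_K$ is analytic with Hessian of rank $a-1$. The graph of $h_K$ therefore lies locally in a quadric, which we may take to be a quadratic cone by homogeneity. This cone is nondegenerate. Otherwise, all its tangent hyperplanes would contain a fixed nonzero vector, and the points $\nabla h_K$ would lie in a hyperplane. The vectors $(\nabla h_K,-1)$ thus lie on the dual quadratic cone, so the piece lies locally in a nonsingular projective quadric.

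Second, stratify $\partial K$ into finitely many connected semialgebraic analytic manifolds [4]. Some stratum of dimension $a-1$ has a point of positive curvature. Every such stratum lies in a nonsingular quadric, by analytic continuation. By continuity, $\partial K$ has positive curvature and agrees with that quadric to second order throughout the closure of the stratum.

Suppose another stratum of dimension $a-1$ adjoins it along a stratum $S$ of dimension $a-2$. The second stratum then also lies in a nonsingular quadric, and the two quadrics agree to second order along $S$. Take two points of $S$. The tangent hyperplane at either point meets $K$ only there, so every plane through both points is transversal at both. Such a plane cuts the quadrics in irreducible conics with intersection multiplicity at least three at each point. By Bézout's theorem, the conics coincide. Hence the quadrics coincide.

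The union of the strata of dimensions $a-1$ and $a-2$ is connected. Therefore, $\partial K$ lies in one nonsingular quadric, and $K$ is an ellipsoid. □

**Example 3.8.** *The $C^2$ assumption cannot be weakened to $C^1$. If $K$ is the convex hull of two distinct balls of equal radius, then $K\otimes K$ is the convex hull of four sets covered by Hildebrand's theorem, so it is SDR.*

*Some lower bound on the ranks in Theorem 3.6 is also needed. Let $K$ be the set of positive semidefinite matrices of order $n\ge3$ and trace one, and let $L$ be the convex hull of the curve $(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)$. Their non-quadric ranks are $n-1$ and $1$. The nonnegative multilinear functions on $K\times L$ correspond to positive semidefinite matrix trigonometric polynomials of degree at most two. The matrix Fejér–Riesz theorem and duality show that $K\otimes L$ is SDR.*

*Theorem 3.6 does apply to nonsmooth sets. A product of $n\ge3$ discs, which models bounds on $n$ complex variables, has support function $\sum_j|\nu_j|$. At $\nu_j=(1+a_j,b_j)$, its quadratic and cubic terms are $\frac12\sum_jb_j^2$ and $-\frac12\sum_ja_jb_j^2$. By Lemma 3.2, its non-quadric rank is $n$.* □

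Corollary 3.7 leaves room for pairs with exactly one ellipsoid. We now exclude these for norm balls in high dimension. Let $B_p^a$ denote the unit $\ell_p$-ball in $\mathbb R^a$.

**Proposition 3.9.** *Let $1<p,p'<\infty$ and $p\ne2$. Then $B_p^a\otimes B_{p'}^{a'}$ is not SDR in each of the following cases:*

1. *$p'\ne2$ and $a,a'\ge12$;*
2. *$a\ge180$ and $a'\ge7$.*

*Consequently, for two such balls with exponents in $(1,\infty)$ and dimensions at least 180, the hull is SDR if and only if both are Euclidean.*

*Proof.* The support function of $B_p^a$ is the dual norm. It is analytic near $e=(1,\dots,1)$, with Hessian of rank $a-1$. On the hyperplane $\sum_iu_i=0$, its quadratic and cubic Taylor terms at $e$ are nonzero multiples of $\sum_iu_i^2$ and $\sum_iu_i^3$. The vector consisting of the three cube roots of unity, padded with zeros, lies in the complexified hyperplane and is a zero of the first form but not of the second. By Lemma 3.2, $\operatorname{nq}(B_p^a)=a-1$. The first case now follows from Theorem 3.6.

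For the second case, we first construct a suitable cubic. Write the polynomial of Lemma 3.5 as $P=P_4+P_2+P_0$ by degree. For large $\alpha>0$, the ternary quartic $\alpha|y|^4-P_4$ is nonnegative. By Hilbert's theorem, it equals $|\varphi(y)|^2$ for a vector $\varphi$ of three quadratic forms. For $w=(y,z)\in\mathbb R^3\times\mathbb R^3$, put

$$\begin{aligned}
R(w)&=\alpha|w|^4+2\lambda\langle z,\varphi(y)\rangle+\lambda^2|z|^2+P_2(y)+P_0\\
&=P(y)+|\varphi(y)+\lambda z|^2+\alpha\big(|w|^4-|y|^4\big).
\end{aligned}$$

As $\lambda\to\infty$, the polynomial $R(y,-\varphi(y)/\lambda)$ tends to $P$ and has bounded degree. We may thus fix $\lambda$ so that $R$ is not a sum of squares. We have $R=c(w)+\tilde Q(\iota(w))$, where $c=2\lambda\langle z,\varphi(y)\rangle$ and $\tilde Q$ is a quadratic form. Since $R$ is positive with leading form $\alpha|w|^4$, it is bounded below by a positive multiple of $\tau(\iota(w))^2$. This bound and the failure to be a sum of squares both persist under small changes of $c$.

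Next, we realize this cubic in a chart. Cubes span the 56-dimensional space of cubic forms on $\mathbb R^6$, so $c=\sum_{i=1}^{56}\ell_i^3$ for linear forms $\ell_i$. Choose linear forms $m_1,\dots,m_6$ so that $6\sum_i\ell_i^2+2\sum_jm_j^2$ is a positive multiple of $|w|^2$. Map $w$ to the vector $u\in\mathbb R^a$ that consists of the triples $(\ell_i,\ell_i,-2\ell_i)$, the pairs $(m_j,-m_j)$, and zeros. Then $\sum u_i=0$, the form $\sum u_i^2$ is proportional to $|w|^2$, and $\sum u_i^3=-6c$.

By Lemma 2.2 and continuity, $B_p^a$ has 6-charts at all $\nu$ near $e$ whose cubics tend to $c$ as $\nu\to e$. The ball $B_{p'}^{a'}$ has 6-charts on an open set of directions. Suppose the hull is SDR. Choose such charts at a point of $\mathcal G$, and replace $c$ in $R$ by the nearby cubic of the first chart.

Finally, define

$$f_\epsilon=2J(\xi,\eta)+\epsilon\tilde Q(\xi,\eta),\qquad\xi=\xi_\epsilon(v),\quad\eta=\eta_{\epsilon^2}(v').$$

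Suppose $f_\epsilon$ takes negative values along a sequence $\epsilon\to0$. As in (7), the normalized vectors have a common limit $\omega\in\partial\mathbb B$ along a subsequence. Dividing by $\epsilon$ and using (2) gives $\psi(\omega)+\tilde Q(\omega)\le0$, where $\psi$ belongs to the first chart. This is impossible, because $\psi+\tilde Q$ is continuous, is homogeneous of degree two, and equals $R(w)$ at $\iota(w)$.

Hence $f_\epsilon\ge0$ for small $\epsilon$. By (1), $\epsilon^{-1}f_\epsilon(\sigma(\epsilon w),\sigma'(\epsilon^2w))$ tends to $R(w)$, contradicting Proposition 2.3. The last statement follows from the second case and [11]. □

## 4 Conclusions

We studied when the simultaneous hull of multilinear functions over a product of compact convex sets has an exact semidefinite formulation. Polytopal factors do not affect the answer, and three factors that are not polytopes always make it negative. For two bodies with $C^2$ boundaries in dimension at least 12, a formulation requires an ellipsoid. When the two bodies are equal, Hildebrand's case is therefore the only one. The proof used a restriction property of cubic forms to cancel the third-order deviations of arbitrary non-quadric factors.

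Two questions remain open. The first is the smallest rank for which Theorem 3.6 holds; Example 3.8 shows that it exceeds one. The second is whether the hull of an ellipsoid and a $C^2$ body that is not an ellipsoid can be representable when both have high dimension. Proposition 3.9 excludes $\ell_p$-balls, but our arguments do not decide the case of bodies of revolution.
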